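# Lower bounds on the number of regularized Newton steps for convex problems with constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order methods access the feasible set $Q$ through auxiliary problems: quadratic programs or cubically regularized Newton steps over $Q$. We determine how many such steps are needed in high dimension when the objective is completely known, $Q$ is not, and the output must be feasible.

For every deterministic method with $k$ steps, we construct a linear subspace $Q\subset\mathbb R^m$, $m=O(k^7)$, on which its error in minimizing $\frac L6\|x-b\|_3^3$ is $\Omega(LD^3/k^{7/2})$. Here $b$ is known and $D$ bounds the distance to the solution. This rate is attainable. The same example shows that, for fixed $p>2$, deterministic $\ell_p$-regression within a factor of two needs $\Omega(m^{(p-2)/(3p-2)})$ least-squares solves, which matches the known methods up to logarithms. For variational inequalities with an explicit smooth monotone operator, the deterministic bound is $\Omega(LD^3/k^{5/2})$. Finally, using a non-explicit objective and inequality constraints, we extend the bound $k^{-7/2}$ to randomized methods.

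**Keywords:** convex optimization, variational inequalities, Newton's method, cubic regularization, lower complexity bounds, $\ell_p$-regression.

## 1 Introduction

**Motivation.** Nesterov [13] extended the cubic regularization of Newton's method to problems over a closed convex set $Q$. He obtained the rate $O(1/k^3)$ for minimization and $O(1/k)$ for monotone variational inequalities. All his schemes use $Q$ through a single operation:

$$\text{find } T\in Q:\quad \langle U(T),y-T\rangle\ge0\quad\forall y\in Q, \tag{1.1}$$

$$U(y)=c+G(y-\bar x)+\tfrac M2\|y-\bar x\|_B\,B(y-\bar x). \tag{1.2}$$

In Section 6 of [13] he shows that, for minimization, this operation reduces to a sequence of quadratic programs over $Q$. These auxiliary problems can be much more expensive than the derivatives of the objective. So we ask how far their number can be reduced if everything else is free.

We call (1.1) a *step*. Its data $c,\bar x,G,B,M$ are arbitrary, provided that $\langle Gh,h\rangle\ge0$ for all $h$, $B=B^T\succ0$ and $M\ge0$. The matrix $G$ need not be symmetric. If $M=0$, we require it to be positive definite. Then (1.1) has a unique solution $T(U,Q)$. Projections and strictly convex quadratic programs are particular steps.

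A *$k$-step method* is given the whole objective (or operator), the point $x_0=0\in Q$, and a bound $D\ge\|x^*\|$ for a solution $x^*$. It makes $k\ge1$ adaptive steps and outputs a point $\hat x$, which should be feasible. It has no other information on $Q$, and its computations are unrestricted. Feasibility can always be restored by one more step.

The known lower bounds for second-order methods do not apply to this model. They count evaluations of an unknown function or operator on a known set. The optimal rates in that setting are $k^{-7/2}$ for minimization [2, 4, 7, 9, 11] and $k^{-5/2}$ for variational inequalities [18, 19]. Once the function is disclosed, those examples need no calls at all. Moreover, a method which knows the objective can replace the Taylor polynomial by any quadratic model fitted to its global shape.

Lower bounds for access to the set are available for weaker operations, such as linear minimization [10] and, for a known nonconvex objective, projections [20]. Counting projections separately from gradients was proposed in [15]. We are not aware of earlier lower bounds on the number of steps (1.1) for a known smooth convex objective.

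We show that complete knowledge of the objective does not improve the worst-case exponents. For deterministic methods, this is already so for the cubed $\ell_3$-norm under linear equality constraints. As a by-product, the exponent $\frac{p-2}{3p-2}$ in $\ell_p$-regression [1] and the exponent $\frac13$ in $\ell_\infty$-regression [5, 6] are optimal for deterministic black-box reductions to least squares.

We use the resisting-oracle technique of [12]. On the feasible set, our minimization problem behaves like the chain of cubed differences from [2]. Chains of scalar nonlinearities are used for variational inequalities in [18]. The new element is a way to hide the chain in the constraints, so that a step with arbitrary matrices advances along it by only one link.

**Contents.** Section 2 compares quadratic forms with the $\ell_p$-norm on a subspace. Section 3 describes the resisting oracle. In Section 4 we prove the lower bounds for minimization and regression, and give a matching method for minimization. Section 5 treats variational inequalities, and Section 6 randomized methods. Section 7 lists the limitations of the results.

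**Notation.** We work in $E=\mathbb R^m$ with the standard inner product, the Euclidean norm $\|\cdot\|$ and the coordinate vectors $e_i$. Further, $\|h\|_B=\langle Bh,h\rangle^{1/2}$, $\|\cdot\|_p$ is the $\ell_p$-norm, and $t_+=\max\{t,0\}$. The constant $L$ is the Lipschitz constant of the Hessian (or Jacobian) with respect to the Euclidean norm.

## 2 Flat and peaked directions of quadratic forms

For $p>2$, a flat unit vector has a much smaller $\ell_p$-norm than a coordinate vector. A quadratic form has the same average on both kinds of vectors. The same contrast appears in the parallel-paths example of [5]. We need a version for two forms on a subspace.

**Lemma 1** *Let $2<p<\infty$, let $W\subseteq\mathbb R^d$ be a subspace with $\dim W\ge\frac d2+1$, and let $A_1\succeq0$, $A_2\succ0$ be symmetric. Then there exist $s,w\in W$, $w\ne0$, such that*

$$\langle A_ls,s\rangle\le\langle A_lw,w\rangle,\quad l=1,2, \tag{2.1}$$

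$$\|w\|_p\le18\sqrt p\,d^{1/p-1/2}, \tag{2.2}$$

$$\|s+\alpha w\|_p\ge1\quad\forall\alpha\in\mathbb R. \tag{2.3}$$

**Proof:**
Let $\Pi$ be the orthogonal projector onto $W$. If the first form vanishes on $W$, replace $A_1$ by $A_2$. After scaling, we may assume that $\operatorname{tr}(\Pi A_l\Pi)=1$ for $l=1,2$. Denote $|h|_l=\langle A_lh,h\rangle^{1/2}$.

Let $\xi$ be uniform on $\{-1,1\}^d$. Then $\mathbb E|\Pi\xi|_l^2=1$. By Khintchine's inequality, $\mathbb E|\langle a,\xi\rangle|^p\le p^{p/2}\|a\|^p$, so

$$\mathbb E\|\Pi\xi\|_p^2\le\Big(\sum_i\mathbb E|\langle\Pi e_i,\xi\rangle|^p\Big)^{2/p}\le p\,d^{2/p}.$$

Hence there are $h_1,h_2\in W$ with $|h_l|_l=1$ and $\|h_l\|_p\le\sqrt p\,d^{1/p}$. Put $h=h_1$ if $|h_1|_2\ge\frac13$. Otherwise, put $h=h_2$ if $|h_2|_1\ge\frac13$. In the remaining case, put $h=\frac12(h_1+h_2)$. In all cases $|h|_1,|h|_2\ge\frac13$. Thus $w=18h/\sqrt d$ satisfies (2.2), and $|w|_l^2\ge36/d$.

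Let $q=p/(p-1)$. Choose $\ell$ with $\langle\ell,w\rangle=1$ and $\|\ell\|_q=1/\|w\|_p$. The vectors $\ell_i=e_i-\langle e_i,w\rangle\ell$ satisfy

$$\langle\ell_i,w\rangle=0,\qquad\|\ell_i\|_q\le2.$$

For $\tau_i=\langle\ell_i,\Pi e_i\rangle$ we have $\sum_i\tau_i=\dim W-1\ge d/2$. Therefore $\sum_i\tau_i^2\ge d/4$. On the other hand, $\sum_i(|\Pi e_i|_1^2+|\Pi e_i|_2^2)=2$. So, for some $i$ with $\tau_i\ne0$,

$$|\Pi e_i|_1^2+|\Pi e_i|_2^2\le8\tau_i^2/d.$$

Take $s=2\Pi e_i/\tau_i$. Then $|s|_l^2\le32/d$, which gives (2.1). Finally, $2=\langle\ell_i,s+\alpha w\rangle\le2\|s+\alpha w\|_p$. □

## 3 Resisting oracle for the regularized Newton step

Fix a deterministic $k$-step method and an integer $n>k$. Split $E$ into orthogonal blocks $E_0,\dots,E_n$, and fix a unit vector $v_0\in E_0$. We will choose nonzero vectors $u_j,v_j\in E_j$ and put

$$x(a)=a_0v_0+\sum_{j=1}^n(a_{j-1}u_j+a_jv_j),\qquad Q=\{x(a):a\in\mathbb R^{n+1}\}. \tag{3.1}$$

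Since all $v_j$ are nonzero, the map $a\mapsto x(a)$ is injective. The subspace

$$V_t=\operatorname{span}\{v_0+u_1,\dots,v_{t-1}+u_t\}\subset Q$$

depends on $u_t$, but not on $v_t$ or on the later vectors.

The pairs $(u_t,v_t)$ are chosen while the method runs. Let $t\le k$, and let $U_t$ be the $t$-th operator (1.2), with data $c,\bar x,G,B,M$. Denote by $W_t$ the subspace of vectors in $E_t$ which are orthogonal to

- the vectors $U_i(T_i)$, $i<t$, where $T_i$ is the $i$-th answer;
- the vectors $c-G\bar x$ and $B\bar x$;
- the vectors $Gh$ and $Bh$ for $h\in\{v_0,u_1,v_1,\dots,u_{t-1},v_{t-1}\}$.

We choose $u_t,v_t\in W_t$ and answer $T_t=T(U_t,V_t)$. We call the choice *admissible* if

$$\langle(G+\nu B)u_t,v_t\rangle=0,\qquad\nu=\tfrac M2\|T_t-\bar x\|_B. \tag{3.2}$$

After $k$ answers the method outputs $\hat x$. For $t>k$, let $W_t$ consist of the vectors in $E_t$ orthogonal to $\hat x$ and to $U_1(T_1),\dots,U_k(T_k)$. Now any linearly independent pair in $W_t$ is called admissible. In both cases,

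$$\dim E_t-\dim W_t\le5k. \tag{3.3}$$

**Lemma 2** *Let all the choices be admissible. Then the method, applied to the set (3.1), receives the answers $T_1,\dots,T_k$ and outputs $\hat x$. If $\hat x=x(a)$ is feasible, then $a_k=\dots=a_n=0$.*

**Proof:**
Fix $t\le k$. The vector

$$U_t(T_t)=c+(G+\nu B)(T_t-\bar x)$$

is orthogonal to $V_t$, since $V_t$ is a subspace. The point $T_t$ is a linear combination of $u_t$ and of $v_0,u_1,\dots,v_{t-1}$. Hence the inclusion $v_t\in W_t$ and (3.2) give $\langle U_t(T_t),v_t\rangle=0$. By the definition of $W_j$, the vector $U_t(T_t)$ is also orthogonal to $u_j$ and $v_j$ for $j>t$. So it is orthogonal to $Q$, and $T_t=T(U_t,Q)$. Since the method is deterministic, the first claim follows.

Let $\hat x=x(a)$ and $j>k$. The $j$-th block of $\hat x$ is $a_{j-1}u_j+a_jv_j$. It belongs to $W_j$ and is orthogonal to $W_j$, so it is zero. By linear independence, $a_{j-1}=a_j=0$. □

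## 4 Bounds for constrained minimization

Consider the problem of finding the point of $Q$ closest to $e_1$ in the $\ell_p$-norm.

**Theorem 1** *Let $2<p<\infty$, $n=k+1$, $d\ge10n$ and $m\ge nd+1$. For every deterministic $k$-step method there is a linear subspace $Q\subset\mathbb R^m$ such that*

$$\min_{x\in Q}\|x-e_1\|_p\le36\sqrt p\;n^{1/p}d^{1/p-1/2}, \tag{4.1}$$

*while the output $\hat x$ is either infeasible or satisfies*

$$\|\hat x-e_1\|_p\ge n^{1/p-1}. \tag{4.2}$$

**Proof:**
Let $E_1,\dots,E_n$ be disjoint blocks of $d$ coordinates, not containing the first one. Let $E_0$ consist of the remaining coordinates, and put $v_0=e_1$. By (3.3), $\dim W_t\ge d/2+1$.

For $t\le k$, apply Lemma 1 to $W_t$ with $A_1=\frac12(G+G^T)$ and $A_2=B$. Changing the sign of $s$ if necessary, we ensure that $\delta=\langle Gs,w\rangle-\langle Gw,s\rangle\ge0$. We look for a pair of the form

$$u_t=\theta w+s,\qquad v_t=\theta w-s,\qquad\theta\in[0,1]. \tag{4.3}$$

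These vectors are nonzero by (2.3).

The answer $T_t$ is continuous in $\theta$. Indeed, $\langle U_t(T_t),T_t\rangle=0$, and $\langle U_t(y),y\rangle\to\infty$ as $\|y\|\to\infty$. So the answers are bounded. The subspace $V_t$ has a basis which is continuous in $\theta$. Hence every limit point of the answers solves the limiting problem, whose solution is unique.

Thus $H_\theta=G+\nu B$ is continuous in $\theta$, and so is the left-hand side of (3.2):

$$\psi(\theta)=\theta^2\langle H_\theta w,w\rangle-\langle H_\theta s,s\rangle+\theta\delta.$$

We have $\psi(0)\le0$, and $\psi(1)\ge0$ by (2.1). A root of $\psi$ gives an admissible pair.

For $t=n$, apply Lemma 1 with $A_1=A_2=I$, and use (4.3) with $\theta=1$. This pair is linearly independent, since $w\ne0$ and (2.3) holds.

Denote by $w_j,s_j,\theta_j$ the objects chosen in block $j$. The $j$-th block of $x(a)$ is

$$(a_{j-1}+a_j)\theta_jw_j+(a_{j-1}-a_j)s_j. \tag{4.4}$$

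Taking $a=(1,\dots,1)$ and using (2.2), we get (4.1).

Now let $\hat x=x(a)$. By (2.3), the $\ell_p$-norm of (4.4) is at least $|a_{j-1}-a_j|$. By Lemma 2, $a_k=0$. So the $n$ differences below sum to one, and

$$\|\hat x-e_1\|_p^p\ge|1-a_0|^p+\sum_{j=1}^k|a_{j-1}-a_j|^p\ge n^{1-p}.\qquad\square$$

The case $p=3$ belongs to the problem class of [13].

**Corollary 1** *Let $L,D>0$ and $n=k+1$. In some dimension $m=O(k^7)$, consider*

$$f(x)=\tfrac L6\|x-\sigma e_1\|_3^3,\qquad\sigma=\frac{D}{71\sqrt n}.$$

*This function is convex, and its Hessian is $L$-Lipschitz on $E$. For every deterministic $k$-step method there is a subspace $Q$ with $\|x^*\|\le D$ for which the output is infeasible or*

$$f(\hat x)-f(x^*)\ge4\cdot10^{-7}\,\frac{LD^3}{(k+1)^{7/2}}. \tag{4.5}$$

**Proof:**
The Hessian is diagonal, with entries $L|\langle e_i,x-\sigma e_1\rangle|$, so it is $L$-Lipschitz. Apply Theorem 1 to the output $\hat x/\sigma$, with $p=3$, $d=(72\sqrt3\,n)^6$ and $m=nd+1$. For feasible $\hat x$ we obtain

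$$\|x^*-\sigma e_1\|_3\le\tfrac12\sigma n^{-2/3},\qquad\|\hat x-\sigma e_1\|_3\ge\sigma n^{-2/3}.$$

The first inequality holds regardless of $\hat x$. By Hölder's inequality, it gives

$$\|x^*\|\le\sigma+\tfrac12\sigma(2nd)^{1/6}n^{-2/3}\le71\sigma\sqrt n=D.$$

It remains to note that $f(\hat x)-f(x^*)\ge\frac7{48}L\sigma^3n^{-2}$. □

The dimension in Theorem 1 is essentially the smallest possible.

**Corollary 2** *Suppose that, for every subspace $Q\subset\mathbb R^m$, a deterministic $k$-step method finds $\hat x\in Q$ with $\|\hat x-e_1\|_p\le2\min_{x\in Q}\|x-e_1\|_p$. Then*

$$k=\Omega\big(m^{\frac{p-2}{3p-2}}\big)\ \text{ for fixed }p\in(2,\infty),\qquad k=\Omega\big((m/\ln m)^{1/3}\big)\ \text{ for }p=\infty.$$

**Proof:**
Take $n=k+1$ and $d=\lfloor(m-1)/n\rfloor$. By Theorem 1, either $d<10n$ or $d^{1/2-1/p}\le72\sqrt p\,n$. In both cases $m=O(n^{(3p-2)/(p-2)})$.

For the $\ell_\infty$-norm, let $m\ge8$ and $p=\ln m$. Then $\|x\|_\infty\le\|x\|_p\le3\|x\|_\infty$ and $d^{1/p}\le3$. So the method achieves the factor $6$ in the $\ell_p$-norm, and Theorem 1 gives $d=O(n^2\ln m)$. □

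Up to logarithmic factors, these are the numbers of weighted least-squares problems solved by the methods of [1] and [6].

Let us check that the rate (4.5) is attainable in our model without a logarithmic loss. The following scheme is the acceleration of Monteiro and Svaiter [11], with the damping of Carmon et al. [4] and a schedule similar to that of [9]. We only adapt it to the constraints.

Start from $x=v=0$, $A=0$, $j=1$, and repeat the following iteration.

1. Put $\rho=Dj^{-3/2}$. Find $a>0$ with $L\rho a^2=A+a$. Put $S=A+a$ and $y=(Ax+av)/S$.
2. Compute $T=T(U,Q)$ with $\bar x=y$, $c=\nabla f(y)$, $G=\nabla^2f(y)$, $B=I$, $M=2L$.
3. Put $r=\|T-y\|$, $\xi=\nabla f(T)-U(T)$ and $\gamma=\min\{1,\rho/r\}$.
4. Put $A_+=A+\gamma a$ and $x_+=((1-\gamma)Ax+\gamma ST)/A_+$. Let $v_+$ be the projection of $v-\gamma a\xi$ onto $Q$.
5. If $\gamma=1$, increase $j$ by one.

If $r=0$, then $y$ is optimal, and we stop with $x=y$. Each iteration makes two steps.

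**Theorem 2** *Let $Q\ni0$ be closed and convex. Let $f$ be convex on $E$ with Hessian $L$-Lipschitz on $Q$, and let $\|x^*\|\le D$. For every integer $J\ge1$, after $36J$ steps the scheme has a point $x\in Q$ with*

$$f(x)-f(x^*)\le\frac{49LD^3}{8J^{7/2}}.$$

**Proof:**
By convexity and (1.1), $f(z)\ge f(T)+\langle\xi,z-T\rangle$ for all $z\in Q$. The Taylor remainder satisfies $\|\xi+Lr(T-y)\|\le\frac12Lr^2$. Squaring this inequality, we get

$$\langle\xi,y-T\rangle\ge\frac{\|\xi\|^2}{2Lr}+\frac38Lr^3. \tag{4.6}$$

Denote $\Delta(x)=f(x)-f(x^*)$ and $\Phi=A\Delta(x)+\frac12\|v-x^*\|^2$. Using the lower bound for $f$ at $z=x$ and $z=x^*$, we have

$$A_+\Delta(x_+)\le(1-\gamma)A\Delta(x)+\gamma S\Delta(T)\le A\Delta(x)-\gamma S\langle\xi,y-T\rangle+\gamma a\langle\xi,v-x^*\rangle.$$

Moreover,

$$\tfrac12\|v_+-x^*\|^2\le\tfrac12\|v-x^*\|^2-\gamma a\langle\xi,v-x^*\rangle+\tfrac12\gamma^2a^2\|\xi\|^2.$$

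Since $\gamma a^2\le S/(Lr)$, these inequalities and (4.6) give

$$\Phi_+\le\Phi-\tfrac38\gamma SLr^3. \tag{4.7}$$

Next, $\sqrt S-\sqrt A\ge a/(2\sqrt S)=j^{3/4}/(2\sqrt{LD})$. The value $A$ never decreases, and $A_+=S$ when $\gamma=1$. Hence, whenever the counter equals $j$,

$$S\ge\frac1{4LD}\Big(\sum_{i=1}^ji^{3/4}\Big)^2\ge\frac{4j^{7/2}}{49LD}.$$

If $\gamma<1$, then $\gamma r^3\ge\rho^3$, and (4.7) decreases $\Phi$ by at least $3D^2/(98j)$. Since $0\le\Phi\le D^2/2$, there are fewer than $17J$ such iterations with $j\le J$. So the first $18J$ iterations include at least $J$ with $\gamma=1$. After them $A\ge4J^{7/2}/(49LD)$ and $\Delta(x)\le D^2/(2A)$. □

## 5 Bounds for variational inequalities

For a monotone operator $g$, we look for $x^*\in Q$ with $\langle g(x^*),y-x^*\rangle\ge0$ for all $y\in Q$. As in [13], the error is measured by the restricted merit function

$$f_D(x)=\max\{\langle g(y),x-y\rangle:\ y\in Q,\ \|y\|\le D\}.$$

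Let $n>k$ and $d=20n^2$. The block $E_0=\mathbb R$ has the variable $z_0$, and $v_0=1$. For $j\ge1$, the block $E_j$ has the variables $y_{ji}\in\mathbb R^{5k+3}$ and $z_{ji}\in\mathbb R$, $i=1,\dots,d$. Put $\varphi(t)=\sqrt{1+t^2}-1$. We define $g$ by its components:

$$g_{z_0}=\tfrac12z_0-4n,\qquad g_{y_{ji}}=\tfrac12y_{ji},\qquad g_{z_{ji}}=\tfrac12z_{ji}-\varphi(\|y_{ji}\|). \tag{5.1}$$

The function $y\mapsto\varphi(\|y\|)$ and its gradient are both $1$-Lipschitz. Therefore each pair $(j,i)$ contributes at least $\frac12(\|\Delta y_{ji}\|-|\Delta z_{ji}|)^2$ to $\langle\Delta g,\Delta x\rangle$, and $g$ is monotone. Its Jacobian is block diagonal and $1$-Lipschitz on $E$.

**Theorem 3** *Let $L,D>0$, $n=k+1$ and $\sigma=D/(8n^{3/2})$. Consider the monotone operator $L\sigma^2g(x/\sigma)$, which acts in dimension $O(k^4)$ and has an $L$-Lipschitz Jacobian. For every deterministic $k$-step method there is a subspace $Q$ containing a solution with $\|x^*\|\le D$, for which the output is infeasible or*

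$$f_D(\hat x)\ge\frac{LD^3}{256(k+1)^{5/2}}. \tag{5.2}$$

**Proof:**
By scaling, we may assume that $L=\sigma=1$. Let us choose the pair in block $t$.

By (3.3), the intersection of $W_t$ with the space $\mathbb R^d$ of $z$-variables has codimension at most $5k$ in that space. Let $\Pi$ be the orthogonal projector onto this intersection. For some $i$ we have $\|\Pi e_i\|^2\ge1-5k/d$. Put $v_t=\Pi e_i/\|\Pi e_i\|$. Then

$$\kappa_t=\langle v_t,e_i\rangle\in\big[1-\tfrac1{4n},\,1\big].$$

Let $u_t\in W_t$ be a unit vector supported on the variable $y_{ti}$ with the same index $i$. For $t\le k$, we also require it to be orthogonal to $G^Tv_t$ and $Bv_t$. These are at most $5k+2$ homogeneous linear conditions in dimension $5k+3$, so $u_t$ exists. The pair is admissible.

Substituting (3.1) into (5.1), we obtain for all $\alpha,a\in\mathbb R^{n+1}$

$$\langle g(x(\alpha)),x(a)\rangle=a_0(\alpha_0-4n)+\sum_{j=1}^{n}a_j\big(\alpha_j-\kappa_j\varphi(\alpha_{j-1})\big)-\tfrac12a_n\alpha_n. \tag{5.3}$$

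Define $\alpha_0=4n$ and $\alpha_j=\kappa_j\varphi(\alpha_{j-1})$. For $t\ge0$ we have $t-1\le\varphi(t)\le t$. Hence $\alpha_{j-1}-2\le\alpha_j\le\alpha_{j-1}$, and all $\alpha_j$ lie in $[2n,4n]$.

By (5.3), the point $x^*=x(\alpha_0,\dots,\alpha_{n-1},2\alpha_n)$ is a solution. Since $n\ge2$,

$$\|x(\alpha)\|^2\le\|x^*\|^2\le(2n+4)(4n)^2\le64n^3=D^2.$$

If $\hat x=x(a)$, then $a_n=0$ by Lemma 2. Using (5.3) again, we get

$$f_D(\hat x)\ge\langle g(x(\alpha)),\hat x-x(\alpha)\rangle=\tfrac12\alpha_n^2\ge2n^2=\frac{D^3}{256n^{5/2}}.\qquad\square$$

Intersecting $Q$ with a sufficiently large ball changes neither the answers nor $f_D$. So (5.2) also holds for compact sets. On such sets, the method of [19] uses $O(k)$ steps to find $\hat x$ with $\|\hat x\|\le3D$ such that the distance from $-g(\hat x)$ to the normal cone at $\hat x$ is $O(LD^2/k^{5/2})$; see Theorem 3.1 and inequality (12) there. By monotonicity, $f_D(\hat x)=O(LD^3/k^{5/2})$. Thus the exponent in (5.2) is exact.

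The example also limits the possible improvement of the estimate $O(LD/\mu)$, obtained in [13] for $\mu$-strongly monotone operators. Take $n=2k$, and multiply $\varphi$ in (5.1) by $1-\frac1{4n}$. Then $g$ is strongly monotone with $\mu=\frac1{8n}$, and $LD/\mu=64n^{5/2}$. Now $\alpha_j\ge\alpha_{j-1}-3$, so all $\alpha_j\ge n$. By Lemma 2, a feasible output vanishes on the last $k$ blocks. Therefore

$$\|\hat x-x^*\|^2\ge2kn^2=(D/8)^2.$$

So a deterministic method needs $\Omega((LD/\mu)^{2/5})$ steps to find a feasible point closer than $D/8$ to the solution.

## 6 Randomized methods

A random vector $c$ in (1.2) can expose all blocks of the subspace (3.1) at once. To resist such steps, we use inequalities with some slack, in the manner of the flat regions of Woodworth and Srebro [17]. The links of the chain are now stored in the objective as a table, as in pointer-chasing problems [14]. The table is too large to be encoded in one operator (1.2), even with real coefficients.

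**Theorem 4** *There is an absolute constant $c_0>0$ with the following property. For all $k\ge1$ and $L,D>0$ there exist*

- *a convex function $f$ on $\mathbb R^m$, $m=O(k^8)$, whose Hessian is $L$-Lipschitz on the ball $\|x\|\le D$;*
- *a distribution on closed convex subsets $Q\ni0$ of this ball,*

*such that, with probability at least $0.9$, the output of any randomized $k$-step method is infeasible or satisfies*

$$f(\hat x)-\min_Qf\ge c_0LD^3/k^{7/2}.$$

Put $n=k+1$ and $R=4n\sqrt{2n+1}$. Let $d=C_1n^7$, where $C_1$ is a large absolute integer, and let $m=2nd+1$. We write $x=(z_0,y_1,z_1,\dots,y_n,z_n)$ with $z_0\in\mathbb R$ and $y_j,z_j\in\mathbb R^d$. For unit vectors $u_j,v_j\in\mathbb R^d$, define

$$a_j(x)=\langle u_j,y_j\rangle,\qquad b_j(x)=\langle v_j,z_j\rangle,\qquad b_0(x)=z_0,$$

$$Q_t=\{x:\ \|x\|\le R,\ \ a_j(x)\ge b_{j-1}(x)-1,\ j=1,\dots,t\}.$$

The set $Q_t$ contains the origin and does not depend on $v_t$.

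We use three standard facts.

**(F1)** Consider a first-order formula over the reals with two blocks of quantifiers, $m^{O(1)}$ variables, and $m^{O(1)}$ polynomials of bounded degree. It is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $\exp(m^{O(1)})$ [3, Theorem 14.16].

**(F2)** A family of sets with $\ell$ real parameters, defined by a fixed Boolean combination of $s$ polynomial inequalities of degree at most $\delta$, has VC-dimension $O(\ell\ln(2s\delta))$ [8, Theorem 2.2].

**(F3)** For a family of sets of VC-dimension $V\ge1$ and $N$ independent samples, the expected largest deviation of the empirical frequencies from the probabilities is $O(\sqrt{V/N})$ [16, Theorem 8.3.23].

**Lemma 3** *There is a table of $N\ge320n^2R^2$ pairs of unit vectors $(\bar u_i,\bar v_i)$ in $\mathbb R^d$ with the following properties.*

1. *For $i\ne i'$, both $|\langle\bar u_i,\bar u_{i'}\rangle|$ and $|\langle\bar v_i,\bar v_{i'}\rangle|$ are at most $\kappa=1/(8R^2)$.*
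2. *Fix any $t\le k$, any step operator $U$, and any unit vectors $u_j,v_j$, $j<t$. Then at most $N/(20n)$ pairs of the table, taken as $(u_t,v_t)$, give*

$$b_t(T(U,Q_t))>\tfrac12. \tag{6.1}$$

**Proof:**
Draw all vectors independently and uniformly from the sphere. The point $T(U,Q_t)$ has norm at most $R$ and does not depend on $v_t$. By Chebyshev's inequality, a random pair satisfies (6.1) with probability at most $4R^2/d\le1/(40n)$.

For fixed $t$, condition (6.1) defines a family of sets of pairs $(u_t,v_t)$. Its $O(m^2)$ parameters are the data of $U$ and the earlier pairs. The condition states that there exist $T\in Q_t$ and $r\ge0$ with $r^2=\|T-\bar x\|_B^2$ and $b_t(T)>\frac12$ such that

$$\langle c+(G+\tfrac M2rB)(T-\bar x),\,x-T\rangle\ge0\quad\forall x\in Q_t.$$

This formula involves $O(n)$ polynomials of degree at most five. By (F1) and (F2), the family has VC-dimension $m^{O(1)}$.

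Take $N=m^{C_2}$, where $C_2$ is a large absolute integer independent of $C_1$. By (F3) and Markov's inequality, with probability at least $\frac34$ all deviations in the $k$ families are at most $1/(40n)$. This gives the second property.

By concentration on the sphere, the first property fails with probability at most $2N^2\exp(-d\kappa^2/2)$. Here $d\kappa^2\ge C_1n/320^2$ and $\ln N=C_2\ln(2C_1n^8+1)$. For large $C_1$, this probability is below $\frac12$ for every $n\ge2$. □

**Proof of Theorem 4:**
The class of steps is invariant under dilations. So it suffices to treat $D=R$ and $L=34$.

Consider any unit vectors $w_i$ whose pairwise inner products are at most $\kappa$ in absolute value. For $\|y\|\le R$, let $I=\{i:|\langle w_i,y\rangle|\ge\frac12\}$. The Gram matrix of $\{w_i\}_{i\in I}$ has norm at most $1+\kappa|I|$. Hence $|I|/4\le R^2+|I|/8$, and

$$|I|\le8R^2,\qquad\sum_{i\in I}\langle w_i,h\rangle^2\le2\|h\|^2\quad\forall h. \tag{6.2}$$

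This applies to each of the systems $\bar u_i$, $\bar v_i$ and $(\bar u_i,-\bar v_i)/\sqrt2$.

Define the convex function

$$f(x)=(4n-z_0)_+^3+\sum_{j=1}^n\sum_{i=1}^N\big(\langle\bar u_i,y_j\rangle-\langle\bar v_i,z_j\rangle-1\big)_+^3.$$

It is twice continuously differentiable and piecewise cubic. For $\|x\|\le R$, the nonzero terms of block $j$ have indices in the set $I$ of the third system. By (6.2), on every piece of the ball

$$|D^3f(x)[h,h,h']|\le6\cdot2^{3/2}\cdot2\,\|h\|^2\|h'\|\le34\|h\|^2\|h'\|.$$

So the Hessian is $34$-Lipschitz on the ball.

Draw the pairs $(u_j,v_j)$, $j=1,\dots,n$, independently and uniformly from the table, and put $Q=Q_n$. The point $4n(1,u_1,v_1,\dots,u_n,v_n)$ belongs to $Q$. Since $8n\kappa\le1$, the function $f$ vanishes there, so $\min_Qf=0$.

If $x\in Q$ and $b_n(x)\le\frac12$, then

$$(4n-b_0(x))+\sum_{j=1}^n(a_j(x)-b_j(x)-1)\ge2n-\tfrac12\ge n+1.$$

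The cubed positive parts of these $n+1$ terms all occur in $f$. By Jensen's inequality, $f(x)\ge n+1$. Since $R^3=O(n^{9/2})$, this is the required error. It remains to bound the probability that the output is feasible with $b_n(\hat x)>\frac12$.

Fix the random seed of the method. Consider the fictitious run in which step $t$ is answered by $T_t=T(U_t,Q_t)$. In this run $U_t$ depends only on the pairs with $j<t$, the point $T_t$ only on those with $j\le t$, and $\hat x$ only on those with $j\le k$. We exclude the following events:

- $b_t(T_t)>\frac12$ for some $t\le k$;
- $|a_j(T_t)|\ge\frac12$ or $|b_j(T_t)|\ge\frac12$ for some $t\le k$ and $j>t$;
- $\|\hat x\|\le R$ and $b_n(\hat x)\ge\frac12$.

By Lemma 3, the first has probability at most $\frac1{20}$. By (6.2), the other two have total probability at most $2n^2\cdot8R^2/N\le\frac1{20}$.

Outside these events, $a_j(T_t)\ge-\frac12\ge b_{j-1}(T_t)-1$ for all $j>t$. Thus $T_t\in Q\subseteq Q_t$, and so $T_t=T(U_t,Q)$. The fictitious run is then the true one, and its output is infeasible or has $b_n(\hat x)\le\frac12$. Averaging over the seed completes the proof. □

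## 7 Discussion

If the cost is the number of auxiliary problems, the rates $k^{-3}$ and $k^{-1}$ of [13] can be improved to $k^{-7/2}$ and $k^{-5/2}$, and deterministic methods can go no further. This remains true for a method which knows the objective or the operator completely, builds its models from any matrices, and changes the norm at each step.

The bounds require the dimension to grow polynomially with $k$. They count calls to a solver for (1.1), so they do not restrict methods which read an explicit description of $Q$.

For randomized methods we have treated only minimization. The objective of Theorem 4 is not explicit, and its smoothness is controlled only on a ball containing $Q$, which suffices for the assumptions of [13]. We do not know whether Corollary 2 holds for randomized methods. It does show that any black-box reduction of $\ell_p$-regression to least squares with a better exponent has to be randomized.

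## References

[1] Adil D., Kyng R., Peng R., Sachdeva S., Iterative refinement for $\ell_p$-norm regression, *SODA*, 2019.

[2] Arjevani Y., Shamir O., Shiff R., Oracle complexity of second-order methods for smooth convex optimization, *Math. Programming*, 2019, **178**, 327–360.

[3] Basu S., Pollack R., Roy M.-F., *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[4] Carmon Y., Hausler D., Jambulapati A., Jin Y., Sidford A., Optimal and adaptive Monteiro–Svaiter acceleration, *NeurIPS*, 2022.

[5] Christiano P., Kelner J., Mądry A., Spielman D., Teng S.-H., Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs, *STOC*, 2011.

[6] Ene A., Vladu A., Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares, *ICML*, 2019.

[7] Garg A., Kothari R., Netrapalli P., Sherif S., Near-optimal lower bounds for convex optimization for all orders of smoothness, *NeurIPS*, 2021.

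[8] Goldberg P., Jerrum M., Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, *Machine Learning*, 1995, **18**, 131–148.

[9] Kovalev D., Gasnikov A., The first optimal acceleration of high-order methods in smooth convex optimization, *NeurIPS*, 2022.

[10] Lan G., The complexity of large-scale convex programming under a linear optimization oracle, arXiv:1309.5550, 2013.

[11] Monteiro R.D.C., Svaiter B.F., An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, *SIAM J. Optim.*, 2013, **23**, 1092–1125.

[12] Nemirovsky A., Yudin D., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] Nesterov Yu., Cubic regularization of Newton's method for convex problems with constraints, CORE Discussion Paper 2006/39, 2006.

[14] Nisan N., Wigderson A., Rounds in communication complexity revisited, *SIAM J. Comput.*, 1993, **22**, 211–219.

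[15] Thekumparampil K.K., Jain P., Netrapalli P., Oh S., Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method, arXiv:2010.01848, 2020.

[16] Vershynin R., *High-Dimensional Probability*, Cambridge University Press, 2018.

[17] Woodworth B., Srebro N., Tight complexity bounds for optimizing composite objectives, *NeurIPS*, 2016.

[18] Zhang H., Wu W., Zhang C., Fang C., Li H., Lin Z., Matching higher-order oracle complexity for smooth monotone variational inequalities, arXiv:2609.13462, 2026.

[19] Zhang X., Chen L., Pan L., Liu C., Yang J., Zhang J., Optimal high-order methods for solving monotone variational inequalities, arXiv:2609.23557, 2026.

[20] The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness, arXiv:2612.32206, 2026.
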